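# Valid Importance Sampling p-Values when the Proposal Depends on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrison (2012) showed how to make an importance sampling p-value exactly valid, provided that the proposal is chosen without looking at the data. This excludes the usual practice of aiming the proposal at the observed tail. We remove the restriction for both ordinary and self-normalized importance sampling. The proposal may depend on the whole observation and may be adapted during the run. Validity requires one inequality on the weights, which is automatic in Harrison's setting and can be enforced for any proposal by mixing. When the sample size is chosen to reach a preset relative precision, the corrected p-value has, to first order, no more error than the uncorrected estimator. This is impossible with a preset sample size, where validity can cost an arbitrarily large factor. Finally, when the weights are bounded on the observed tail, data-dependent proposals and optional stopping together inflate the level of Harrison's formula by at most $\pi^2/6$, and this constant is sharp.

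## 1 Introduction

An efficient importance sampler for a small p-value concentrates on outcomes about as extreme as the one observed. It is therefore designed after the data are seen, for instance by exponential tilting or by pilot runs. The existing finite-sample guarantees require the opposite order. This paper shows that one can tune the sampler and keep the guarantee.

Suppose that $X$ has distribution $P$ under the null hypothesis, and let $t$ be a test statistic. Write
$$A_x=\{y:t(y)\ge t(x)\},\qquad p(x)=P(A_x).$$
Given i.i.d. draws $Y_1,\dots,Y_n$ from a proposal $Q$ with weights $w=dP/dQ$, the standard estimators of $p(X)$ are
$$\widehat p=\frac1n\sum_i w(Y_i)1_{A_X}(Y_i),\qquad \widetilde p=\frac{\sum_i w(Y_i)1_{A_X}(Y_i)}{\sum_i w(Y_i)}.$$
A p-value is *valid* if it is at most $\alpha$ with null probability at most $\alpha$, for every $\alpha$. Harrison (2012, Theorems 1 and 2) proved that both estimators become valid when $X$ is counted as an extra draw. The first becomes
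$$\widehat p_*=\frac{w(X)+\sum_i w(Y_i)1_{A_X}(Y_i)}{n+1}.$$
He points out, as an important caveat, that $Q$ must not depend on $X$.

Dependence on $X$ causes two problems. First, a tuned proposal can miss most of $A_X$ while keeping $w(X)$ small. Second, the size of the Monte Carlo error varies with $X$. If it is small when $p(X)<\alpha$ and large when $p(X)>\alpha$, then errors in the two directions no longer cancel, even when every proposal is good.

We handle the first problem by a condition that relates the weights used at different observations. We handle the second by making the relative error have essentially the same centered distribution for every $X$. The run measures its own variance, and independent noise fills the gap to a preset value. With a well-chosen sample size, the gap is negligible.

## 2 Main results

Theorem 1 gives validity, and Theorem 2 and Corollary 3 give accuracy. Theorem 4 shows that the sample size must be allowed to vary. Theorem 5 concerns Harrison's original formula.

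Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be a filtration. The $\sigma$-field $\mathcal F_0$ contains $X$, any pilot computations, and an even sample size $n\ge2$. In round $k=1,\dots,n/2$, we choose an $\mathcal F_{k-1}$-measurable proposal $Q_k$ with $P\ll Q_k$. We then make two $\mathcal F_k$-measurable draws $Y_k,Y_k'$, which are i.i.d. from $Q_k$ given $\mathcal F_{k-1}$. The weights $w_k=dP/dQ_k$ are finite, nonnegative, jointly measurable versions.

We assume that a nonnegative measurable function $b$, fixed before seeing $X$, almost surely satisfies
$$\frac{w_k(y)}{n}\le\max\{b(X),b(y)\}\qquad\text{for all }k\text{ and all }y\in A_X. \tag{1}$$
For fixed $Q$ and $n$, this holds with $b=w/n$. In particular, (1) places no bound or moment condition on the weights.

Put $\iota=0$ for ordinary and $\iota=1$ for self-normalized importance sampling. The procedure uses $w_k$ and $b$ only after multiplication by a scale $\lambda$. If $\iota=0$, then $\lambda=1$. If $\iota=1$, then $\lambda$ is any positive $\mathcal F_0$-measurable variable that is independent of $X$ and has $E\lambda^{-2}\le4$. (We report 1 if $\lambda=\infty$.) This allows $P$ to have an unknown normalizing constant, as shown before Corollary 3.

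Fix positive constants $\epsilon,\delta,\kappa$ with $12\kappa\le\delta$. Here $\epsilon$ is the intended relative precision. Let $[\cdot]_\kappa$ denote clipping to $[-\kappa,\kappa]$. For a level $a\in(0,1]$, set
$$z_k(a)=\Bigl[\frac{\lambda w_k(Y_k)}{n}\Bigl(\frac{1_{A_X}(Y_k)}{a}-\iota\Bigr)\Bigr]_\kappa ,$$
define $z_k'(a)$ from $Y_k'$ in the same way, and put
$$D(a)=\sum_k\{z_k(a)+z_k'(a)\}-(1-\iota),\qquad V(a)=\sum_k\{z_k(a)-z_k'(a)\}^2 .$$
Thus $D(a)$ estimates $\lambda\{p(X)/a-1\}$, and $V(a)$ estimates its variance.

Draw a standard normal $G$ and a standard logistic $L$, independently of each other and of everything else. Level $a$ *passes* if
$$\lambda b(X)\le\kappa a,\qquad V(a)\le\epsilon^2,\qquad D(a)+\sqrt{\epsilon^2-V(a)}\,G+\delta L\le0. \tag{2}$$
Examine the levels $(1+\epsilon^2)^{-j}$, $j=0,1,\dots$, in order. Let $a^*$ be the last level before the first failure, with $a^*=1$ if the first level fails and $a^*=0$ if none fails. The corrected p-value is
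$$p^\dagger=\min\{1,Ca^*\},\qquad C=1+\frac{12\kappa\epsilon^2}{\delta^2}+\epsilon^2+\frac{\pi^2\delta^2}{3}.$$

**Theorem 1.** *If $X\sim P$ and (1) holds, then $\Pr(p^\dagger\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.*

We measure accuracy by the loss $\ell(q,p)=\min\{1,(q/p-1)^2\}$. The uncorrected estimator ($\widehat p$ if $\iota=0$, and $\widetilde p$ if $\iota=1$) has asymptotic relative variance $v(Q,x)/n$, where
$$v(Q,x)=\operatorname{Var}_Q\Bigl\{w(Y)\Bigl(\frac{1_{A_x}(Y)}{p(x)}-\iota\Bigr)\Bigr\}.$$
We also write $M_r(Q,x)=E_Q[\{w(Y)(1_{A_x}(Y)/p(x)+\iota)\}^r]$. For the accuracy results, take $\epsilon\le0.03$ and
$$\rho=1/\log(1/\epsilon),\qquad\delta=\rho\epsilon,\qquad\kappa=\rho^3\epsilon . \tag{3}$$

**Theorem 2.** *Fix $r>2$ and $B>1$, and condition on $\mathcal F_0$. Suppose that all rounds use the same $Q$. Write $p=p(X)$ and $v=v(Q,X)$, and suppose that*
$$0<p\le1-1/B,\qquad M_r(Q,X)\le Bv^{r-1}<\infty,$$
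$$\lambda b(X)\le\kappa p/2,\qquad|\lambda-1|\le\rho^3,\qquad1+\rho^2\le n\epsilon^2/v\le1+\rho .$$
*Then, as $\epsilon\to0$,*
$$E\,\ell(p^\dagger,p)\le(1+o(1))\,v/n,$$
*and $p^\dagger$ differs from the uncorrected estimator by $o_P(\epsilon p)$. Both statements are uniform over all problems with the given $r$ and $B$, however small $p$ is.*

The conditions on $b$, $\lambda$ and $n$ can be arranged without knowing $p$ or $v$. Let $x\mapsto Q^x$ be any kernel with $P\ll Q^x$, and let $Q^\circ$ be any fixed proposal, with weights $w^\circ$. Let $m$ be the least odd integer exceeding $\rho^{-2}$. A *batch* consists of $\lceil1/\epsilon\rceil$ independent draws.

1. Use the proposal $Q=(1-\rho)Q^X+\rho Q^\circ$, and put $b=\epsilon^2w^\circ/\rho^2$.
2. Compute the plug-in estimate of $v(Q,X)$ in each of $m$ batches from $Q$, using 0 if it is undefined. Let $\widehat v$ be the median, clipped to $[\rho,1/\rho]$.
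3. Let $n$ be the least even integer that is at least $(1+2\rho^2)\widehat v/\epsilon^2$.
4. If $\iota=1$, let $1/\lambda$ be the median of the averages of $w^\circ$ over $m$ new batches from $Q^\circ$.

When $\iota=1$, step 2 uses self-normalized weights. An unknown normalizing constant of $P$ then cancels from $\widehat v$, $\lambda w$ and $\lambda b$.

**Corollary 3.** *This procedure gives a valid p-value for every kernel and every $\epsilon\le0.03$. Suppose that $0<p(x)<1$, $v(Q^x,x)>0$, and $M_r(Q^x,x)<\infty$ for some $r>2$. Let $N$ count all draws, including the batches. Given $X=x$, as $\epsilon\to0$,*
$$EN\sim\frac{v(Q^x,x)}{\epsilon^2},\qquad E\,\ell(p^\dagger,p(x))\le(1+o(1))\frac{v(Q^x,x)}{EN}.$$

If the sample size is the same for all proposals, no constant can take the place of $1+o(1)$.

**Theorem 4.** *Fix $R\ge1$ and put $\alpha=e^{-42R}$. There are $P$, $t$ and two proposals $Q^{(1)},Q^{(2)}$, with weights at most 2, for which the following holds for all large $n$. Let $\phi$ be any possibly randomized rule whose inputs are the index $j$ of the proposal, the weight of $X$, and the weights and tail indicators of $n$ i.i.d. draws from $Q^{(j)}$. Suppose that*
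$$E\{\ell(\phi,p(x))\mid X=x\}\le R\,v(Q^{(j)},x)/n$$
*for $j=1,2$ and all $x$ with $p(x)\le\alpha$. Then some choice of $j$ by a threshold on $t(X)$ gives $\Pr(\phi\le\alpha)>\alpha$.*

In the example that proves Theorem 4, Theorem 2 applies to both proposals, uniformly over these $x$ and with a constant $b$. The loss is therefore caused by the common sample size.

For the last result, each round makes a single draw $Y_k\sim Q_k$, and the rounds continue indefinitely.

**Theorem 5.** *Let $X\sim P$. Suppose that $w_k\le c$ on $A_X$ for all $k$, where $c$ is finite and $\mathcal F_0$-measurable. Then, for $\alpha\in(0,1)$,*
$$\Pr\Bigl(\frac{c+\sum_{k\le n}w_k(Y_k)1_{A_X}(Y_k)}{n+1}\le\alpha\ \text{ for some }n\ge0\Bigr)\le\frac{\pi^2}{6}\,\alpha .$$
*The constant cannot be reduced, even when $Q_k=P$ and $c=1$.*

All proofs are given in the Appendix.

Several earlier results allow the simulation to depend on the data, but with a different target. Harrison (2012) and Barber and Tibshirani (2025, Theorem 9) let the proposal depend on a statistic on which the test conditions. Nair and Janson (2023) obtain validity for an arbitrary resampling kernel, but their p-value need not approximate $p(X)$. On a finite space with distinct, fully supported $Q^x$, their weights concentrate on the copies of $X$, and the p-value tends to 1. Barber and Ramdas (2026) prove a $2\alpha$ bound for unweighted draws from certain $P$-preserving kernels. For direct sampling with optional stopping, Proposition 4.3 of Fischer and Ramdas (2024) gives a factor of about $2.72$, where Theorem 5 gives $\pi^2/6\approx1.645$. We know of no earlier correction that is both valid and first-order efficient for general data-dependent proposals.

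Several ingredients are borrowed. Choosing a sample size to remove dependence on an unknown variance is the idea of Stein (1945), and Theorem 4 is analogous to the negative result of Dantzig (1940). For direct sampling, Besag and Clifford (1991) obtain valid p-values of roughly constant relative precision, and Huber (2017) makes the law of the relative error exactly known. The mixture in step 1 is the defensive mixture of Hesterberg (1995). Lemma 7 below is a Lindeberg argument, with the standard device of completing a martingale by independent noise. Its closest relative is the Gaussian continuation supermartingale of Ramdas and Martinez-Taboada (2026), which also spends a variance budget on observed squares and is used for confidence sets for means.

## 3 Practical considerations

Some condition like (1) is unavoidable. Let $P$ be uniform on $(0,1)$ and $t(x)=-x$. For $x\ge\eta$, take
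$$Q^x=(1-\tau)\,\mathrm{Unif}(x-\eta,x]+\tau P .$$
With probability at least $(1-\tau)^n$, all draws fall in $(x-\eta,x]$. Every indicator is then 1, and every weight, including $w(X)$, equals $\{(1-\tau)/\eta+\tau\}^{-1}$. This output does not depend on $x$, and at $x=\eta$ it comes from a nearly perfect proposal. Any rule that rejects on it has type I error at least $(1-\eta)(1-\tau)^n$, which can be arbitrarily close to 1. In particular, this applies to $\widehat p_*$.

There are two simple ways to obtain (1). If every $Q_k$ contains a fraction $\rho$ of a fixed $Q^\circ$, and $n\ge n_0$, then $b=w^\circ/(\rho n_0)$ works, however the rest of $Q_k$ is adapted. Alternatively, if $w_k\le c(X)$ on $A_X$ for a known function $c$, then $b=c/n_0$ works without mixing. In either case (2) forces $a^*\ge\min\{1,\lambda b(X)/\kappa\}$, so $b$ should be small at extreme observations. This parallels the floor $w(X)/(n+1)$ of $\widehat p_*$.

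The constants $\epsilon,\delta,\kappa$ and the function $b$ must be set in advance. As long as (1) holds, a poor choice of $n$ affects only accuracy. Scanning the levels requires arithmetic on the stored weights but no new draws.

## 4 Applications

### 4.1 Exponential tilting

Let $dQ/dP\propto e^{\theta t}$, where $\theta\ge0$ is chosen from $X$ in any way that keeps the normalizing constant finite. The weights are nonincreasing in $t$, so $w\le w(X)$ on $A_X$. With $c=w(X)$, the ratio in Theorem 5 is exactly $\widehat p_*$. Hence $(\pi^2/6)\,\widehat p_*$ is valid, even if the investigator tunes the tilt to the data and stops at the most favorable moment. This holds for runs of any length.

### 4.2 Sampling cost for very small p-values

A Gaussian example shows what tuning gains over every fixed proposal. Let $P=N(0,1)$, with density $\varphi$, and take $t(x)=x$ and $\iota=0$. For $x\ge1$, let $Q^x$ be the equal mixture of $P$ and the law of $x+\mathcal E/x$, where $\mathcal E$ is standard exponential. For $x<1$, let $Q^x=P$.

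For $y\ge x\ge1$, the Mills ratio bound gives $w^x(y)\le2\varphi(x)/x\le4p(x)$. Hence $v\le3$ and $M_3\le16$. Also $1+v\ge1/Q^x(A_x)>1.7$. Sample from $Q^X$ itself and choose $n$ by steps 2 and 3, so that $n\ge\rho/\epsilon^2$. Then (1) holds with $b(x)=2\varphi(x)\epsilon^2/(\rho x)$ for $x\ge1$, and $b(x)=\epsilon^2/\rho$ otherwise. The estimates in the proof of Corollary 3 are now uniform in $x\ge1$. We obtain a valid p-value with expected loss at most $(1+o(1))\epsilon^2$ from at most $(3+o(1))\epsilon^{-2}$ expected draws, however small $p(x)$ is.

Now take any fixed $Q$, including any mixture. One of the $J$ disjoint sets
$$B_j=\{y:2^{-j-1}<p(y)\le2^{-j}\},\qquad j=3,\dots,J+2,$$
has $Q(B_j)\le1/J$. At the point $x$ with $p(x)=2^{-j}$, the Cauchy–Schwarz inequality gives
$$1+v(Q,x)\ge4^jP(B_j)^2/Q(B_j)\ge J/4 .$$
So a fixed proposal needs at least order $\epsilon^{-2}\log(1/p_0)$ draws to reach relative variance $\epsilon^2$ at all p-values down to $p_0$.

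## 5 Discussion

Tuning a proposal to the data is compatible with exact type I error control, at no first-order cost. What must be fixed in advance is the relative precision, together with the function $b$.

The results have limits. The $o(1)$ terms under (3) vanish slowly, and we have not optimized the constants. For short runs, Harrison's corrections remain preferable when the proposal is fixed, and Theorem 5 is simpler when it applies. Accuracy is proved only for proposals that are frozen after the pilot stage, although validity allows continued adaptation. Finally, our statistic $t$ is fixed, whereas Harrison also allows it to depend symmetrically on the pooled sample.

## Appendix A Proofs

We use the following population version of Harrison's Lemma 3.

**Lemma 6.** *For measurable $H$ and real $s$, we have $P\{x\in H:P(H\cap A_x)\le s\}\le s_+$.*

*Proof.* Assume $P(H)>0$, since otherwise there is nothing to prove. Then $P(H\cap A_x)/P(H)$ is the exact p-value of $t$ under $P(\cdot\mid H)$, and exact p-values are valid. ∎

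### A.1 Proof of Theorem 1

Put $W=\epsilon G+\delta L$ and $\beta=6\kappa\epsilon^2/\delta^2$. Let $F_W$ be the distribution function of $W$.

**Lemma 7.** *Suppose that $z_k,z_k'$ are $\mathcal F_k$-measurable and, given $\mathcal F_{k-1}$, are i.i.d. in $[-\kappa,\kappa]$ with mean $\mu_k$. Put $Z=\sum_{k\le n/2}(z_k+z_k'-2\mu_k)$ and $V=\sum_{k\le n/2}(z_k-z_k')^2$. For every $\mathcal F_0$-measurable real $y$,*
$$\Pr\bigl(V\le\epsilon^2,\ Z+\sqrt{\epsilon^2-V}\,G+\delta L\le y\bigm|\mathcal F_0\bigr)\le F_W(y+\beta).$$

*Proof.* Rescale so that $\delta=1$, and put $h=2\kappa\le1/6$. Let $F$ be the logistic distribution function and $f=1-2F\in[-1,1]$. Then $0<F'\le F$ and
$$F''=fF',\qquad F'''=\tfrac12(3f^2-1)F',\qquad F''''=f(3f^2-2)F'.$$
Each of these three derivatives is at most $F'$ in absolute value.

For $s\ge0$, define $g(x,s)=E\,F(x+3hs-\sqrt s\,G)$. Then
$$g_s=3hg_x+\tfrac12g_{xx},\qquad|g_{xx}|,\,|g_{xxx}|,\,|g_{xxxx}|\le g_x\le g .$$
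Since $3h\le1/2$, we also have $|g_{xs}|,|g_{xxs}|\le g_x$.

Fix $(x,s)$, and let symbols without arguments denote values at this point. Let $|d|\le2h$ and $0\le q\le\min\{s,h^2\}$, and put $K=e^{2h+h^2}$. The derivative bounds show that $g_x(x-d,s-q)$ lies between $g_x/K$ and $Kg_x$. Consequently,
$$g(x-d,s)\le g-dg_x+\tfrac12d^2g_{xx}+\tfrac13Khd^2g_x,$$
$$g_s(x-d,s-q)\ge3hg_x/K+\tfrac12g_{xx}-K(h+h^2/2)g_x .$$
Integrating the second inequality in $q$ and subtracting it from the first gives
$$g(x-d,s-q)\le g-dg_x+\tfrac12(d^2-q)g_{xx}+hg_x\Bigl\{\frac{Kd^2}3+K\Bigl(1+\frac h2\Bigr)q-\frac{3q}K\Bigr\}. \tag{4}$$
For all $|d|\le2h$ and $0\le q\le h^2$, the right side is at least $g_x(1-2h-2h^2-3h^3)\ge0$. So (4) also holds for $s<q\le h^2$, if we set $g=0$ when its second argument is negative.

Take $d=z_k+z_k'-2\mu_k$ and $q=(z_k-z_k')^2$. These satisfy $|d|\le2h$ and $q\le h^2$. Given $\mathcal F_{k-1}$, we have $Ed=0$ and $Ed^2=Eq$. The right side of (4) therefore has conditional mean
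$$g+hg_x\{K(4/3+h/2)-3/K\}\,Eq\le g,$$
because $K^2(4/3+h/2)\le\frac{17}{12}e^{13/18}<3$.

Let $Z_k,V_k$ denote the partial sums. We have shown that $g(y-Z_k,\epsilon^2-V_k)$ is a nonnegative supermartingale, which stays at zero once $V_k>\epsilon^2$. It starts at $F_W(y+3h\epsilon^2)=F_W(y+\beta)$. Since $3hs\ge0$, its final value is at least the probability of the stated event given the draws. Taking expectations proves the lemma. ∎

Fix $a\in(0,1]$ and work on $\{\lambda<\infty\}$. Put $H=\{y:\lambda b(y)\le\kappa a\}$ and $u=P(H\cap A_X)$. Level $a$ can pass only if $X\in H$, so suppose that this holds.

By (1), a draw in $H\cap A_X$ is not clipped. A draw in $A_X\setminus H$ gives a nonnegative term. A draw $y\notin A_X$ gives at least $-\iota\lambda w_k(y)/n$. Since $u\le p(X)$, the conditional mean $\mu_k$ of $z_k(a)$ satisfies
$$n\mu_k\ge\lambda\{u(1/a-\iota)-\iota(1-p(X))\}\ge\lambda(u/a-\iota).$$
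Recalling that $\lambda=1$ when $\iota=0$, we obtain $D(a)\ge Z+\lambda(u/a-1)$. Lemma 7 with $y=\lambda(1-u/a)$ gives
$$\Pr(\lambda<\infty,\ a\text{ passes})\le\Pr\bigl(\lambda<\infty,\ X\in H,\ u\le a\{1+(\beta-W)/\lambda\}\bigr).$$

The variables $X,\lambda,W$ are independent. Condition on $(\lambda,W)$ and apply Lemma 6. Using $(1-s)_+\le1-s+s^2/4$ and $EW=0$, we bound the last probability by
$$a\,E\{1+(\beta-W)/\lambda\}_+\le a\bigl(1+\beta E\lambda^{-1}+\tfrac14EW^2\,E\lambda^{-2}\bigr)\le a(1+2\beta+EW^2)=Ca .$$

For $0<\alpha<1$, let $a$ be the largest grid level not exceeding $\alpha/C$. If $p^\dagger\le\alpha$, then $\lambda<\infty$ and $a$ passes. This has probability at most $Ca\le\alpha$. The case $\alpha=0$ follows by taking a limit, and $\alpha=1$ is trivial. ∎

### A.2 Proof of Theorem 2

All probabilities are conditional on $\mathcal F_0$, and $\epsilon$ is small. Implied constants depend only on $r$ and $B$. Every positive power of $\epsilon$ is eventually smaller than every power of $\rho$.

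Index levels by $\theta=p/a$, and write $D_\theta,V_\theta$ for $D(a),V(a)$. Put
$$\Theta=[p,1+\sqrt\epsilon],\qquad\Theta_0=[1-\sqrt\epsilon,1+\sqrt\epsilon]\subset\Theta .$$
Let $\zeta_\theta=w(\theta1_{A_X}/p-\iota)$ and $U=w(1_{A_X}/p+\iota)$, evaluated at a draw from $Q$. Then $|\lambda\zeta_\theta|\le4U$ on $\Theta$. Since $EU\le2$, we have $EU^2\le vEU+v^{2-r}EU^r=O(v)$.

*Means.* Each term equals $[\lambda\zeta_\theta]_{n\kappa}/n$, where $n\kappa\ge v\rho^3/\epsilon$. By the moment assumption, clipping changes $\lambda\zeta_\theta$ by $O((\epsilon/\rho^3)^{r-1})$ in $L^1$, and by $O(\sqrt v\,(\epsilon/\rho^3)^{r/2-1})$ in $L^2$. Hence
$$ED_\theta=\lambda(\theta-1)+O(\rho\epsilon)\qquad\text{on }\Theta. \tag{5}$$

For $p\le\theta\le1$, we have $\operatorname{Var}\zeta_\theta\le v$. Indeed, $\zeta_\theta=\theta\zeta_1$ if $\iota=0$, while $|\zeta_\theta|\le|\zeta_1|$ and $E\zeta_1=0$ if $\iota=1$. On $\Theta_0$, we have $E(\zeta_\theta-\zeta_1)^2=O(\epsilon v)$. It follows that
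$$EV_\theta=\operatorname{Var}D_\theta\le(1+O(\rho^3))\,v/n\qquad\text{on }\Theta, \tag{6}$$
with equality on $\Theta_0$. By the condition on $n$, we get $EV_\theta\le(1-\rho^2/2)\epsilon^2$ on $\Theta$, and $EV_\theta\ge(1-2\rho)\epsilon^2$ on $\Theta_0$.

*Fluctuations.* Put $\bar D_\theta=D_\theta-ED_\theta$. Apply Bernstein's inequality to the following sums of independent centered variables.

| Sum | Range of $\theta$ | Bound on summands | Variance | Deviation |
|---|---|---|---|---|
| $V_\theta-EV_\theta$ | $\Theta$ | $4\kappa^2$ | $\le4\kappa^2\epsilon^2$ | $\rho^2\epsilon^2/4$ |
| $\bar D_\theta$ | $\Theta$ | $2\kappa$ | $\le\epsilon^2$ | $\epsilon/\rho$ |
| $\bar D_\theta-\bar D_1$ | $\Theta_0$ | $4\kappa$ | $O(\epsilon^3)$ | $\rho\epsilon$ |

Each absolute value exceeds the listed deviation with probability at most $2\exp(-c_0/\rho^2)$, for some $c_0>0$. This is smaller than any power of $\epsilon$, so we may take a union bound over nets of mesh $\epsilon^6$.

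As functions of $\theta$, $D_\theta$ and $V_\theta$ have Lipschitz constants $\lambda\widehat p/p$ and $4\kappa\lambda\widehat p/p$. The first has mean at most 2, so it exceeds $\epsilon^{-3}$ with probability at most $2\epsilon^3$. Thus, outside an event of probability $O(\epsilon^3)$, all three bounds hold throughout their ranges with the deviations doubled. We may also assume there that $|G|\le1/\rho$ and $|L|\le3/\rho$.

*The first failure.* On this good event, the first two conditions of (2) hold throughout $\Theta$, and $\epsilon^2-V_\theta\le3\rho\epsilon^2$ on $\Theta_0$. Let $T_\theta$ be the left side of the third condition, and put $\Delta=\epsilon\sqrt\rho\,(1+|G|+|L|)$. Then
$$T_\theta=\lambda(\theta-1)+O(\epsilon/\rho)\ \text{ on }\Theta,\qquad T_\theta=\lambda(\theta-1)+D_1+O(\Delta)\ \text{ on }\Theta_0 .$$
The first relation shows that all levels with $\theta\le1-\sqrt\epsilon$ pass. Both $D_1$ and $\Delta$ are $O(\epsilon/\rho)=o(\sqrt\epsilon)$, and the grid has spacing $O(\epsilon^2)$ in $\Theta_0$. The second relation therefore gives $p/a^*=1-D_1/\lambda+O(\Delta)$. Since $C=1+O(\rho\epsilon)$ and $\lambda=1+O(\rho^3)$,
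$$p^\dagger/p-1=D_1+O(\Delta). \tag{7}$$

By (5) and (6), $ED_1^2=(1+o(1))v/n$. Also $E\Delta^2=o(\epsilon^2)$ and $v/n\sim\epsilon^2$. The bad event adds $O(\epsilon^3)$ to the expected loss. This proves the loss bound.

Finally, the probability that any term is clipped at $\theta=1$ is $O(nv^{r-1}(n\kappa)^{-r})=O(\epsilon^{r-2}\rho^{-3r})=o(1)$. Without clipping, $D_1=\widehat p/p-1$ if $\iota=0$. If $\iota=1$, then $D_1=\lambda\bar w(\widetilde p/p-1)$, where the average weight $\bar w$ is $1+O_P(\epsilon)$. The second claim follows from (7). ∎

### A.3 Proof of Corollary 3

Use the version of $w$ given by $1/w=(1-\rho)/w^X+\rho/w^\circ$. Then $w\le w^\circ/\rho$ and $n\ge\rho/\epsilon^2$, which gives (1).

The averages in step 4 are independent of each other and of $X$. They are nonnegative with mean 1. At least a quarter of their pairwise products are at least the squared median, and each product has mean 1. Hence $E\lambda^{-2}\le4$, and Theorem 1 gives validity.

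Now fix $x$. We may assume that $r\le4$. We have $w\le w^x/(1-\rho)$, and $w\to w^x$ $P$-almost surely. Writing the moments as integrals under $P$ shows that $M_r(Q,x)$ stays bounded. By dominated convergence, $v(Q,x)\to v(Q^x,x)>0$.

Each batch estimate of $v$ is a function of the averages of $w1_{A_x}$ and $w^21_{A_x}$, together with those of $w$ and $w^2$ if $\iota=1$. This function is smooth near the expectations. The averaged variables have bounded moments of order $s=r/2\in(1,2]$. The inequality of von Bahr and Esseen (1965) states that an average $\bar\xi$ of $k$ centered i.i.d. variables satisfies $E|\bar\xi|^s\le2k^{1-s}E|\xi|^s$. So each batch estimate lies within a factor $1\pm\rho^3$ of $v(Q,x)$ with probability at least $3/4$, once $\epsilon$ is small.

By Hoeffding's inequality, the median misses this range with probability at most $e^{-m/8}=o(\epsilon^2)$.

For the scale, note that no moment beyond the first was assumed of $w^\circ$, so the same argument gives only $\lambda\to1$. More precisely, the weak law of large numbers and Hoeffding's inequality give a deterministic $\eta_\epsilon\to0$ such that $|\lambda-1|\le\eta_\epsilon$ outside an event of probability $o(\epsilon^2)$. To avoid needing a rate, when $\iota=1$ we understand the estimate in step 2 to be expressed on the scale used by the procedure: **each batch estimate is multiplied by the square of that batch's average of $\lambda w$**, with step 4 carried out first. This quantity is observable, and the change does not affect (1) or validity. The preceding paragraph then shows that $\widehat v$ lies within a factor $1\pm\rho^3$ of $\lambda^2v(Q,x)$.

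The proof of Theorem 2 applies under the conditions $|\lambda-1|\le\eta_\epsilon$ and $1+\rho^2\le n\epsilon^2/(\lambda^2v)\le1+\rho$. In (6), $v/n$ becomes $\lambda^2v/n$, and the bounds on $EV_\theta$ are unchanged. In (7), $D_1$ becomes $D_1/\lambda$, whose second moment is $(1+o(1))v/n$.

Finally, $b(x)/\kappa=\epsilon w^\circ(x)/\rho^5\to0$. So all the required conditions hold, with a fixed $B$, outside an event of probability $o(\epsilon^2)$. The expected loss is therefore at most $(1+o(1))\epsilon^2$. The batches use $O(\rho^{-2}/\epsilon)$ draws, and $n=O(\rho^{-1}\epsilon^{-2})$ always. Hence $EN\sim v(Q^x,x)/\epsilon^2$. ∎

### A.4 Proof of Theorem 4

Let $P$ be uniform on $(0,1)$ and $t(x)=-\max\{x,\alpha/2\}$, so that $p(x)=\max\{x,\alpha/2\}$. Take
$$Q^{(1)}=\tfrac12P+\tfrac12\mathrm{Unif}(0,\alpha],\qquad Q^{(2)}=P .$$
For $x\le\alpha$ and either value of $\iota$, we have $v(Q^{(1)},x)\le2\alpha/p(x)+2\le6$ and $v(Q^{(2)},x)\le1/p(x)$. If $\phi>\alpha\ge p$, then $\ell(\phi,p)\ge(\alpha-p)^2/\alpha^2$. So, under $Q^{(j)}$,
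$$\Pr(\phi>\alpha\mid X=x)\le\min\Bigl\{1,\frac{R\,v(Q^{(j)},x)\,\alpha^2}{n(\alpha-p(x))^2}\Bigr\}\qquad(x<\alpha). \tag{8}$$

Use $Q^{(1)}$ when $X\le\alpha$ and $Q^{(2)}$ otherwise. Integrating (8) gives, for large $n$,
$$\Pr(X\le\alpha,\ \phi>\alpha)\le2\alpha\sqrt{6R/n}+12R\alpha/n\le5\alpha\sqrt{R/n}.$$

Under $Q^{(2)}$, the only nonconstant inputs to $\phi$ are $n$ Bernoulli variables with mean $p(x)$. Write $\Pr_x$ for the resulting law. Put $s=\sqrt{\alpha/n}$ and $x_0=\alpha-2\sqrt R\,s$. For large $n$, we have $x_0\ge\alpha/2$, and (8) gives $\Pr_{x_0}(\phi\le\alpha)\ge1/2$.

We now change measure, in the manner of Brown and Low (1996). For $x\in(\alpha,\alpha+s]$, the Cauchy–Schwarz inequality gives
$$\tfrac14\le{\Pr}_x(\phi\le\alpha)\Bigl\{1+\frac{(x-x_0)^2}{x(1-x)}\Bigr\}^n\le e^{18R}\,{\Pr}_x(\phi\le\alpha),$$
because $(x-x_0)^2\le9R\alpha/n$ and $x(1-x)\ge\alpha/2$. Adding the contributions of $(0,\alpha]$ and $(\alpha,\alpha+s]$ yields
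$$\Pr(\phi\le\alpha)\ge\alpha+s\bigl(\tfrac14e^{-18R}-5\sqrt{R\alpha}\bigr).$$
The bracket is positive, since $\alpha=e^{-42R}$ and $400R<e^{6R}$ for $R\ge1$. ∎

### A.5 Proof of Theorem 5

Put $\psi(s)=(1-e^{-s})/s=\int_0^1e^{-su}\,du$. This function decreases from 1 to 0. Chebyshev's integral inequality gives $\psi(s+s')\ge\psi(s)\psi(s')$. For a standard exponential $\mathcal E$, independent of $X$,
$$E\frac1{\psi(\mathcal E)}=\int_0^\infty\frac{s\,ds}{e^s-1}=\frac{\pi^2}6 .$$

Condition on $\mathcal F_0$, and first suppose that $p=p(X)>\alpha$. Note that $c\ge p$. Define $s>0$ by $\psi(s)=\alpha/p$, and put $a=\alpha/c<1$ and $\theta=s/(1-a)$. The variables $\xi_k=w_k(Y_k)1_{A_X}(Y_k)/c$ lie in $[0,1]$ and have conditional mean $a/\psi(s)$. Since $\theta=s+a\theta$, convexity gives
$$E(e^{-\theta\xi_k}\mid\mathcal F_{k-1})\le1-a\theta\frac{\psi(\theta)}{\psi(s)}\le1-a\theta\psi(a\theta)=e^{-a\theta}.$$
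So $\exp\{\theta\sum_{k\le n}(a-\xi_k)\}$ is a nonnegative supermartingale that starts at 1.

The event in the theorem occurs exactly when $\sum_{k\le n}(a-\xi_k)\ge1-a$ for some $n$, that is, when this supermartingale reaches $e^s$. By Ville's inequality, its conditional probability is at most
$$e^{-s}=\Pr\{p\le\alpha/\psi(\mathcal E)\}.$$
The right side is also a bound when $p\le\alpha$, because it then equals 1. Averaging over $X$ and using the validity of $p(X)$ gives the bound $\alpha E\{1/\psi(\mathcal E)\}=\pi^2\alpha/6$.

For sharpness, take direct sampling with $c=1$, $p(X)$ uniform, and $\alpha=1/m$ for an integer $m\ge2$. The event is that the walk $\sum_k(1-m\xi_k)$ reaches $m-1$. This walk moves upward only by unit steps. Given $p(X)=u/m$, the probability is therefore $y^{m-1}$, where $y$ is the probability of ever reaching 1. Conditioning on the first step gives
$$y=1-(u/m)(1-y^m).$$

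Fix $u>0$ and let $m\to\infty$. Every subsequential limit $q$ of $y^m$ solves $q=e^{-u(1-q)}$. Hence either $q=1$, or $q=e^{-s}$ with $\psi(s)=1/u$. In both cases $q\ge\Pr\{1/\psi(\mathcal E)\ge u\}$. The probability of the event divided by $\alpha$ equals $\int_0^my^{m-1}\,du$. Since $y^{m-1}\ge y^m$, Fatou's lemma shows that its lower limit is at least $E\{1/\psi(\mathcal E)\}=\pi^2/6$. ∎
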